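\documentclass[11pt,oneside]{article}

\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}

\def\X{\mathcal{X}}
\def\Var{{\rm Var}}
\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}

\begin{document}

\centerline{\Large\bf MCMC Confidence Intervals Without Coupling}

\medskip\centerline{(Claude. Autonomous unpublished manuscript)}

\section{Introduction}

Markov chain Monte Carlo (MCMC) algorithms estimate an expected value by
averaging a function along a run of a Markov chain (see e.g.\
\citealp{handbook}). Such an average is of limited use without an error
bar. Error bars are usually justified by a Central Limit Theorem (CLT),
and many sufficient conditions for a CLT have been found (see e.g.\
\citealp{KV,jones}).

A more elementary approach was proposed by \cite{rosenthal}, who obtained
a conservative confidence interval from Chebyshev's inequality when the
variance has order $1/n$ and the bias is $o(1/\sqrt n)$.
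\cite{jiang} then removed the bias assumption. Their main theorem says
that a variance bound alone makes the interval asymptotically valid from
almost every initial state. Their proof first treats the stationary
chain, and then applies a separate transfer result (their Theorem~5),
which accounts for most of the work. That result is proved by coupling
the chain to a stationary copy, widening the interval, and controlling
three exceptional events.

The only other route we know goes through a CLT after all. For stationary
ergodic chains, tightness of the normalised sums already implies a CLT
(\citealp{chen}, Theorem~II.3.1; \citealp{BRZ}, Theorem~2.1), which can
then be transferred to other initial states. This yields a narrower
interval, but it rests on much deeper results, and we do not use it.

This paper proves the theorem of \cite{jiang} by one four-line estimate,
with no second chain, no coupling, no transfer theorem, and no widening.
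The point is to truncate the square in Chebyshev's inequality at~$1$.
The truncated square still dominates the indicator that the interval
misses. It is also bounded and slowly varying, so its expectation forgets
the initial state. The ingredients are not new. An initial segment of the
run is discarded in \cite{jiang} too, and bounded test functions are the
usual tool for changing the initial law in a limit theorem
(\citealp{eagleson}; \citealp{MT}, Proposition~17.1.6; \citealp{DMPS},
Section~21.1). The saving comes from letting one test function handle both
the Chebyshev bound and the change of initial law.

Section~2 contains the complete proof. The following two sections are
supplements, and Section~2 does not depend on them. In Section~3, we give
a second proof which starts from the definition of irreducibility, so
that it avoids even the Markov chain convergence theorem and covers
periodic chains. In Section~4, we show that the variance may be computed
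from the actual initial state instead of in stationarity. Section~5 is a
short summary.

\section{Asymptotic Confidence Intervals by Truncation}

Consider a $\phi$-irreducible ergodic Markov chain $\{X_n\}$ on $\X$, with
transition kernel $P$ and stationary distribution $\pi$. Fix a measurable
$h:\X\to\mathbb{R}$ with $\pi(|h|)<\infty$, and write
$$
e_n \ := \ \frac1n\sum_{i=1}^n h(X_i),
\qquad
S_n \ := \ n\big(e_n-\pi(h)\big).
$$
Subscripts $x$ and $\pi$ on $\PP$, $\EE$ and $\Var$ indicate $X_0=x$ and
$X_0\sim\pi$ respectively. The total variation distance to stationarity is
$$
d_m(x) \ := \ \|P^m(x,\cdot)-\pi(\cdot)\|
\ = \ \sup_{0\le f\le 1}\big|P^mf(x)-\pi(f)\big|,
$$
where the supremum is over measurable $f$. Exactly as in \cite{jiang},
ergodicity is used in the form
\begin{equation}\label{erg}
\lim_{m\to\infty} d_m(x) \ = \ 0 \qquad\text{for $\pi$-a.e.\ } x\in\X .
\end{equation}
The following is their Theorem~1. As in their proof, the variance is that
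of the stationary chain. They take $\epsilon>0$, and we also allow
$\epsilon=0$.

\bigskip\noindent\textbf{Theorem~1:}
Suppose $B>0$ and $\limsup_{n\to\infty} n\,\Var_\pi(e_n)\le B^2$.
Let $0<\alpha<1$ and $\epsilon\ge0$, and set
$$
I_n \ := \ \Big(e_n-\frac{(1+\epsilon)B}{\sqrt{n\alpha}},\ \
e_n+\frac{(1+\epsilon)B}{\sqrt{n\alpha}}\Big).
$$
Then for every $x$ with $d_m(x)\to0$, and hence for $\pi$-a.e.\ $x$,
\begin{equation}\label{cover}
\liminf_{n\to\infty}\ \PP_x\big[\pi(h)\in I_n\big] \ \ge \ 1-\alpha .
\end{equation}

\begin{proof}
Let
$$
g_n(s) \ := \ \min\Big(1,\ \frac{\alpha s^2}{B^2n}\Big).
$$
Then $g_n(S_n)=1$ whenever $\pi(h)\notin I_n$, and $g_n$ is Lipschitz with
constant $2/(B\sqrt n)$. So, for fixed $m$, as $n\to\infty$,
\begin{align*}
\PP_x\big[\pi(h)\notin I_n\big]
\ &\le \ \EE_x\, g_n(S_n)\\
&= \ \EE_x\, g_n(S_n-S_m)+o(1)\\
&\le \ \EE_\pi\, g_n(S_{n-m})+d_m(x)+o(1)\\
&\le \ \alpha+d_m(x)+o(1).
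\end{align*}
The second line is bounded convergence, since the two integrands differ by
at most $2|S_m|/(B\sqrt n)\to0$. The third is the Markov property at time
$m$ and the definition of $d_m(x)$, with $f(y)=\EE_y\,g_n(S_{n-m})$. The
fourth holds because
$\EE_\pi S_{n-m}^2=(n-m)^2\,\Var_\pi(e_{n-m})\le(B^2+o(1))\,n$.
Now let $m\to\infty$.
\end{proof}

For example, $\alpha=0.05$ gives the asymptotic conservative 95\% interval
$e_n\pm\sqrt{20}\,B/\sqrt n$. If $d_m(x)\to0$ for all $x$, as for Harris
ergodic chains, then it is valid from every initial state.

\section{Extending to Periodic Chains}

If ``ergodic'' is defined to mean $\phi$-irreducible and aperiodic, then
\eqref{erg} is itself a substantial theorem (\citealp{RR}, Theorem~4), on
which both \cite{jiang} and Section~2 rely. We now show that it can be
avoided. In this section we assume only that $\pi$ is stationary and that
the chain is $\phi$-irreducible. That is, there is a non-zero measure
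$\phi$ such that every set of positive $\phi$-measure is reached with
positive probability from every state.

\bigskip\noindent\textbf{Theorem~2:}
Suppose the chain is $\phi$-irreducible, possibly periodic, and let $B$,
$\alpha$ and $I_n$ be as in Theorem~1. Then \eqref{cover} holds for
$\pi$-a.e.\ $x$.

\begin{proof}
Let $u_n(x):=\EE_x\,g_n(S_n)$. As before,
$\PP_x[\pi(h)\notin I_n]\le u_n(x)$ and $\limsup_n\pi(u_n)\le\alpha$.

For large $n$, both $S_n$ and $S_{n+1}$ are square-integrable under
$\PP_\pi$, and subtracting them shows that $\pi(h^2)<\infty$ (as in
Lemma~3.1 of \citealp{BRZ}). Thus $\sum_n\PP_\pi[h(X_n)^2>\delta n]<\infty$
for every $\delta>0$. By Borel--Cantelli, $h(X_n)/\sqrt n\to0$ holds
$\PP_\pi$-a.s., and hence $\PP_x$-a.s.\ for $\pi$-a.e.\ $x$. Since
$Pu_n(x)=\EE_x\,g_n(S_{n+1}-S_1)$, for such $x$ we have
$$
|Pu_n(x)-u_n(x)| \ \le \
\EE_x\min\Big(1,\ \frac{2\,|h(X_{n+1})-h(X_1)|}{B\sqrt n}\Big) \ \to \ 0 .
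$$
The result now follows from Lemma~1 below.
\end{proof}

The lemma adapts to sequences the classical argument that bounded
subharmonic functions of such a chain are $\pi$-a.e.\ constant. A related
statement, with convergence in probability, is obtained by other means in
the proof of Lemma~2.3 of \cite{BRZ}.

\bigskip\noindent\textbf{Lemma~1:}
Let $P$ be $\phi$-irreducible with stationary distribution $\pi$. If
$u_n:\X\to[0,1]$ are measurable and $u_n-Pu_n\to0$ $\pi$-a.e., then
$\limsup_n u_n\le\limsup_n\pi(u_n)$ $\pi$-a.e.

\begin{proof}
Let $K:=\sum_{k\ge0}2^{-k-1}P^k$, so that $\pi K=\pi$ and $I-K=K(I-P)$.
A given $\pi$-null set is $K(x,\cdot)$-null for $\pi$-a.e.\ $x$, so
bounded convergence gives $u_n-Ku_n\to0$ $\pi$-a.e.

We recall the standard reason why $\pi\ll K(x,\cdot)$ for every $x$.
Suppose $K(x,A)=0$. Then $Z:=\{y:K(y,A)=0\}$ is non-empty, and the chain
cannot leave it. Irreducibility forces $\phi(Z^C)=0$, and hence $K(y,Z)>0$
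for all $y$. But $\pi(Z)=\pi K(Z)=\pi(Z)+\int_{Z^C}K(y,Z)\,\pi(dy)$, so
$\pi(Z^C)=0$. Therefore $\pi(A)=\pi K(A)=0$.

Now fix a rational $a>\limsup_n\pi(u_n)$, and put $f_n:=u_n-a$ and
$v:=\limsup_n f_n^+$. For every $x$ we have $\liminf_n Kf_n^-(x)>0$.
Otherwise a subsequence of $f_n^-$ would tend to $0$ $K(x,\cdot)$-a.e.,
hence $\pi$-a.e.\ and in $L^1(\pi)$, contradicting
$\pi(f_n^-)\ge a-\pi(u_n)$. So, by Fatou's lemma, for $\pi$-a.e.\ $x$,
$$
\limsup_n f_n(x) \ = \ \limsup_n Kf_n(x)
\ \le \ Kv(x)-\liminf_n Kf_n^-(x) \ < \ Kv(x).
$$
Thus $\pi$-a.e.\ we have $v\le Kv$, with strict inequality where $v>0$.
Since $\pi(v)=\pi(Kv)<\infty$, it follows that $v=0$, i.e.\
$\limsup_n u_n\le a$, $\pi$-a.e. Taking the infimum over $a$ gives the
result.
\end{proof}

\section{The Order of the Bias Under a Variance Bound}

The numerical examples of \cite{jiang} estimate the variance from runs
with a fixed initial state. One might therefore read their hypothesis as
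a bound on $\Var_x(e_n)$ instead of $\Var_\pi(e_n)$. Their proof does not
treat this reading, but the theorem remains true, because such a bound
controls the bias automatically.

We return to the ergodic setting of Section~2. Call $x$ {\it regular} if
$d_m(x)\to0$ and $e_n\to\pi(h)$ in $\PP_x$-probability. By \eqref{erg} and
Birkhoff's ergodic theorem (which gives $e_n\to\pi(h)$ $\PP_\pi$-a.s.),
$\pi$-a.e.\ $x$ is regular.

\bigskip\noindent\textbf{Theorem~3:}
If $x$ is regular and $\limsup_{n\to\infty} n\,\Var_x(e_n)<\infty$, then
$\EE_x(e_n)-\pi(h)=o(1/\sqrt n)$.

\begin{proof}
Choose $C$ and $n_0$ with $\Var_x(S_n)\le C^2n$ for all $n\ge n_0$. Fix
$m\ge n_0$ with $\eta:=d_m(x)\le1/4$. For $n\ge m$, consider the
consecutive blocks
$$
U \ := \ S_{m+n}-S_m, \qquad V \ := \ S_{m+2n}-S_{m+n}.
$$
By the triangle inequality, each has standard deviation at most
$4C\sqrt n$ under $\PP_x$. Since $d_k(x)$ is non-increasing in $k$, the
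Markov property shows that each has a law within total variation distance
$\eta$ of the stationary law of $S_n$. So their densities $p$ and $q$ with
respect to a common measure $\mu$ satisfy $\int|p-q|\,d\mu\le4\eta$. Let
$\Delta:=\EE_xU-\EE_xV$ and $c:=(\EE_xU+\EE_xV)/2$. By Cauchy--Schwarz,
\begin{align*}
\Delta^2 \ = \ \Big(\int(y-c)(p-q)\,d\mu\Big)^2
\ &\le \ \int|p-q|\,d\mu\ \int(y-c)^2(p+q)\,d\mu\\
&\le \ 4\eta\,\big(32C^2n+\Delta^2/2\big),
\end{align*}
and hence $|\Delta|\le16C\sqrt{\eta n}$. (This type of inequality is
known; see \citealp{nishiyama} for its sharp form.)

Now let $b_n:=\EE_x(S_{m+n}-S_m)/n$. Then for all $n\ge m$,
$$
|b_n-b_{2n}| \ = \ |\Delta|/(2n) \ \le \ 8C\sqrt{\eta/n}.
$$
Also, $e_n\to\pi(h)$ in probability and $\Var_x(e_n)\to0$, so
$\EE_x(e_n)\to\pi(h)$ and $b_n\to0$. Summing along $n,2n,4n,\ldots$ gives
$$
|b_n| \ \le \ 8C\sqrt{\eta/n}\ \sum_{k\ge0}2^{-k/2}
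\ \le \ 28C\sqrt{\eta/n}.
$$
Since $\EE_xS_{m+n}=\EE_xS_m+nb_n$, we obtain
$\limsup_n|\EE_xS_n|/\sqrt n\le28C\sqrt{d_m(x)}$. Now let $m\to\infty$.
\end{proof}

\noindent\textbf{Corollary~1:}
If $x$ is regular and $\limsup_{n\to\infty} n\,\Var_x(e_n)\le B^2$ with
$B>0$, then \eqref{cover} holds for all $0<\alpha<1$ and $\epsilon\ge0$.

\begin{proof}
Theorem~3 gives $\EE_xS_n^2\le(B^2+o(1))\,n$, so
$\EE_x\,g_n(S_n)\le\alpha+o(1)$.
\end{proof}

\noindent\textbf{Remark.}
In particular, from a regular initial state, the bias assumption (A2) of
\cite{rosenthal} follows from the variance assumption (A1) made there.

\section{Summary}

We have proved the main theorem of \cite{jiang} by a single estimate on a
truncated square, using only the Markov property, bounded convergence, and
the assumed ergodicity. A second argument with the same function needs
only irreducibility and a stationary distribution. For ergodic chains, the
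theorem also holds when the variance is computed from the actual initial
state, since the bias is then necessarily $o(1/\sqrt n)$.

\end{document}
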